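# CLASSIFYING RESIDUAL LEARNING RULES: LIMIT CYCLES AND ARBITRARY DYNAMICS IN LINEAR FORECASTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which backward rules can make a linear model cycle. A continuously differentiable function of the residuals yields no limit cycle of the mean training flow, for any linear model and dataset, exactly when it is conservative, monotone, antimonotone, or affine. Every other rule has an attracting limit cycle with four parameters. With more parameters and small steps, its stochastic updates on a suitable finite dataset emulate any smooth dynamical system on a trapping region. Emulation also holds for rules with subgradient jumps. For continuous rules, we give an exact criterion for the mean fields themselves to be dense among all vector fields. We then study DBLoss, which has a direction-equivalent potential on each fixed batch. At every batch size and every horizon of at least two, small-step minibatch SGD on DLinear can emulate any such system of dimension $n\ge2$, provided the lookback is at least $2n$. With high probability it can circle forever on constructed data that follow a linear law with symmetric noise. A positive floor on the trend coefficient does not prevent this. For AliO's time-only rule on one pair of forecasts, with an MSE anchor and fixed forecast offsets, the weight $1+\sqrt2$ separates convergence from arbitrary dynamics.

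## 1 INTRODUCTION

A model class may contain the true relation between past and future, and training may still never settle on it. Structured forecasting losses often detach a weight or a prediction, so the optimizer receives a field that need not be a gradient. We ask what such a field can do once it is averaged over noisy data.

A recent audit (Anonymous, 2026) examines these fields at fixed targets. It finds that DBLoss (Qiu et al., 2025) is nonconservative but has a positive integrating factor on each batch, and that a coefficient floor removes its stationary level bias. It also finds that AliO (Park et al., 2025) has an asymmetric Jacobian but still decreases output MSE. The audit observes that the integrating factor varies between batches, and it leaves long-run effects open. Its findings suggest that a large class of nonconservative rules might be harmless because they point the right way on every batch.

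We identify the properties that survive averaging. Gradient fields and monotone fields are the two familiar cases, since both are preserved by sums and by linear parameterizations. Our main theorem is a converse. Apart from antimonotone and affine rules, no other rule excludes limit cycles, and any other rule allows the data to prescribe the dynamics. This requires neither a nonlinear network nor a large learning rate.

The contributions are:

- **A complete classification for linear models.** Exactly four classes of $C^1$ residual rules exclude limit cycles. All other rules emulate arbitrary smooth dynamics on trapping regions (Theorem 1). We also characterize the continuous rules that approximate every vector field without extra parameters (Theorem 2).
- **Arbitrary dynamics for DBLoss on DLinear.** Emulation holds for the nonsmooth rule, with all weights and biases trained on independently sampled minibatches. Persistent cycling occurs on constructed, correctly specified data (Theorem 3 and Corollary 4).
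- **A sharp boundary for an anchored rule.** A single AliO pair passes the descent check at every weight. With fixed forecast offsets, its worst-case behavior changes from convergence to arbitrary dynamics at $1+\sqrt2$ (Proposition 5).

## 2 Training dynamics and the learning rule

Let $r=A\theta-y\in\mathbb R^m$ stack the residuals that the loss processes jointly, from one example or one fixed batch. A *rule* is a map $g:\mathbb R^m\to\mathbb R^m$ that is locally bounded and continuous almost everywhere. It returns the signal sent back through the model. A *linear training problem* is a finite list $(A_j,y_j)_{j\le N}$, with repetitions allowed. Its *mean field* is

$$F(\theta)=\frac1N\sum_{j=1}^N A_j^\top g(A_j\theta-y_j).$$

The mean flow is $\dot\theta=-F(\theta)$. SGD draws $j$ uniformly and independently at each step and subtracts $\gamma_k$ times the $j$th summand. Step sizes are positive and deterministic, with $\sum_k\gamma_k=\infty$. A *limit cycle* is an isolated nonconstant periodic orbit.

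**Separate four exceptional classes.** A *smoothing* of $g$ is $h=g*\rho$, where $\rho$ is a smooth, compactly supported probability density. We call $g$

- *conservative* if every smoothing has a symmetric Jacobian $J_h$ everywhere;
- *monotone* if $\langle v,J_hv\rangle\ge0$ everywhere, for every smoothing and every $v$;
- *antimonotone* if $-g$ is monotone;
- *affine* if every smoothing is affine.

For continuous rules these are the usual notions. A rule in any of the four classes is *exceptional*.

**Test error correction under noise.** Suppose $g$ is odd and the target is perturbed by $\pm e$ with equal probability. At forecast error $r$, the mean signal satisfies

$$\Big\langle r,\frac{g(r-e)+g(r+e)}2\Big\rangle=\frac12\big\langle r,\ g(e+r)-g(e-r)\big\rangle .$$

At $e=0$, nonnegativity is the descent check $\langle r,g(r)\rangle\ge0$. Requiring it for all $r$ and $e$ is monotonicity. Our results describe what can happen between these two conditions.

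**Specify the dynamics to be followed.** Write $V^t$ for the flow of a smooth vector field $V$ on $\mathbb R^n$. We call $(V,D)$ a *trapping pair* if $D$ is nonempty and compact, $V^t$ is defined on $D$ for $t\in[0,1]$, and $V^1(D)\subset\operatorname{int}D$. Every compact asymptotically stable set, chaotic or not, has such a neighborhood once $V$ is multiplied by a large constant.

Training *emulates* $(V,D)$ to accuracy $\eta$ if there are an affine readout $\pi$, constants $c,C>0$, and a set $\Theta$ of initializations with the following properties. The set $\Theta$ has nonempty interior and $\pi(\Theta)=D$. Let $u(t)$ linearly interpolate the points $\pi\theta_k$, placed at times $c\sum_{j<k}\gamma_j$. For every $\theta_0\in\Theta$ and every step-size sequence, with probability at least $1-C\sum_k\gamma_k^2$,

$$u(l)\in D,\qquad |u(l+t)-V^t(u(l))|<\eta\qquad\text{for all } l=0,1,2,\dots\text{ and }t\in[0,1].\tag{1}$$

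Thus the readout follows $V$ on every time window of an infinite run. Rescaling $V$ makes the windows as long as desired.

## 3 Linear models: four exceptional classes

**Theorem 1 (Classification).** *Let $g$ be a rule.*

1. *If $g$ is $C^1$ and exceptional, no linear training problem has a limit cycle in its mean flow.*
2. *If $g$ is $C^1$ and not exceptional, some linear training problem with four parameters has a hyperbolic attracting limit cycle.*
3. *If $g$ is not exceptional, then for every trapping pair and every $\eta>0$, SGD on some linear training problem emulates that pair to accuracy $\eta$.*

Exceptional rules need not converge: a pure rotation has a continuum of periodic orbits. Part 1 says that none of their periodic orbits is isolated.

**Data combine unrelated defects of a rule.** A nonexceptional rule has, after smoothing, a point of negative curvature, a point of positive curvature, a point of Jacobian asymmetry, and a point of nonlinearity. These points may be far apart. The targets can place a separate example at each of them, and the features can orient and scale each effect. The first three effects generate every affine field. The fourth supplies a quadratic term, from which fast auxiliary parameters build any polynomial. Appendices A and B develop these steps, and Appendix C proves the theorem.

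Often no auxiliary parameters are needed. Let $\partial_v$ denote differentiation along $v$, and let the *curl* of $g$ be the matrix of distributions $\partial_ig_j-\partial_jg_i$.

**Theorem 2 (Exact criterion for arbitrary mean fields).** *Fix $n\ge2$ and a rule $g$. Consider two obstructions:*

*(a) the curl of $g$ is a polynomial, possibly zero;*

*(b) for some odd $k$ and some sign $\sigma$, the distribution $\sigma\langle v,\partial_v^kg\rangle$ is nonnegative for every $v$.*

*If neither holds, positive multiples of $n$-parameter mean fields approximate every continuous vector field on $\mathbb R^n$, uniformly on compact sets. If $g$ is continuous, either obstruction prevents this.*

*When $|g(r)|=o(|r|^2)$ as $|r|\to\infty$, both obstructions are absent exactly when the curl is not constant and $g$ is neither monotone nor antimonotone.*

For rules of linear growth, the criterion involves only first derivatives. An integrating factor plays no part in it. Appendix D gives the proof.

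## 4 DBLoss: Losing the potential under minibatch averaging

Theorems 1 and 2 allow arbitrary design matrices and fixed batches. A standard forecaster is more constrained. All horizon positions see the same input, the bias has a fixed feature, and each example receives random companions in its batch. We now impose all three constraints.

Let $E$ be the exponential moving average over a horizon $H$, so that $t=Er$ has $t_1=r_1$ and $t_i=\alpha r_i+(1-\alpha)t_{i-1}$. On a batch, let $S$ be the mean square of $r-Er$ and $T$ the mean absolute value of $Er$. We study

$$G=\beta\nabla S+\max\Big\{w_0,\ (1-\beta)\frac{S}{T+\epsilon}\Big\}\nabla T,\tag{2}$$

with $\operatorname{sign}(0)=0$. The case $w_0=0$ is DBLoss as recorded in the audit, and $w_0>0$ is the audit's floor. For $w_0=0$, the audit shows that $G$ is a positive multiple of $\nabla\big[S(T+\epsilon)^{(1-\beta)/\beta}\big]$ wherever $T$ is smooth.

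DLinear (Zeng et al., 2023) maps a lookback $x\in\mathbb R^L$ with moving average $x^{\rm avg}$ to

$$f(x)=W_s(x-x^{\rm avg})+W_tx^{\rm avg}+b_s+b_t .$$

All four parameter blocks are trained. Each batch consists of $B$ independent uniform draws from a finite list of pairs $(x,y)$. We treat one channel. Copying every example across channels gives the same updates for a channel-shared model.

**Theorem 3 (Emulation by DBLoss).** *Fix $H\ge2$, $B\ge1$, $n\ge2$, $L\ge2n$, $\alpha,\beta\in(0,1)$, $\epsilon>0$, $w_0\ge0$, and an affine forecaster $f_*$. There is a surjective linear readout $\pi(f-f_*)\in\mathbb R^n$ with the following property.*

*Take any trapping pair $(V,D)$ on $\mathbb R^n$, any $\eta>0$, and any bounded set of initial forecasters with readouts in $D$. On some finite dataset, minibatch SGD on DLinear with rule (2) emulates $(V,D)$ to accuracy $\eta$ through this readout, and $\Theta$ contains these initializations.*

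*If $V$ is odd, the dataset can be chosen so that $y-f_*(x)$ is symmetrically distributed given $x$, and $f_*$ is the unique least-squares affine forecaster.*

At the audit's lookback of 336, the theorem covers systems of dimension up to 168.

**Corollary 4 (Cycling on correctly specified data).** *In Theorem 3, let $n=2$, and take a bounded set of initial forecasters whose readouts are bounded away from zero. There are a finite dataset with symmetric noise about $f_*$ and a constant $C$ such that the following holds from each initialization, with probability at least $1-C\sum_k\gamma_k^2$. The readout winds around the origin infinitely often, the forecasters do not converge, and their excess MSE stays above a positive constant.*

**The level blind spot helps tie the weights.** The dataset has three kinds of examples. Most have a large constant offset of either sign. Their trend signals nearly cancel, which leaves a quadratic seasonal penalty. Rarer examples sit at a kink of the trend MAE and penalize individual weights. Together these two kinds hold the model near an $n$-dimensional subspace in which different horizon positions share parameters. On that subspace, the rarest examples act through a planar rule that satisfies Theorem 2. Appendix E gives the construction.

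## 5 AliO: A sharp convergence boundary

The audit records AliO's time-only field on one pair of overlapping forecasts (Anonymous, 2026, Appendix F.10):

$$a(r)=\begin{cases}(2(r_1-r_2),\,0),&|r_1|>|r_2|,\\ (0,\,2(r_2-r_1)),&|r_1|<|r_2|.\end{cases}$$

Either value may be used at a tie. Adding the MSE anchor $|r|^2/2$ gives $g_\lambda(r)=r+\lambda a(r)$. For every $\lambda\ge0$ we have $\langle r,g_\lambda(r)\rangle\ge|r|^2$, so the descent check always passes. We allow each forecast its own fixed offset, as for a linear adapter on a frozen backbone, so that $y_j\in\mathbb R^2$ is arbitrary.

**Proposition 5 (Sharp weight boundary).** *Let $\lambda_{\rm crit}=1+\sqrt2$.*

1. *Suppose $0\le\lambda<\lambda_{\rm crit}$, $\sum_jA_j^\top A_j\succ0$, and $\sum_k\gamma_k^2<\infty$. Then SGD converges almost surely to a point that does not depend on the initialization.*
2. *Suppose $\lambda>\lambda_{\rm crit}$. Then positive multiples of mean fields approximate every continuous vector field in every dimension $n\ge2$, and every trapping pair can be emulated.*

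Appendix F gives the proof.

**Two designs stay within the exceptional classes.** Consider detached weights $g=\sum_iw_i(\ell)\nabla\ell_i$ on differentiable component losses $\ell=(\ell_i)$. If $w$ is a gradient, then $g$ is conservative; the audit verifies this for softmax weights. Alternatively, if the $\ell_i$ are convex and $w\ge0$, the tangent inequalities give

$$\langle g(r)-g(r'),r-r'\rangle\ge\big\langle w(\ell(r))-w(\ell(r')),\ \ell(r)-\ell(r')\big\rangle .$$

A monotone weight map then yields a monotone rule. DBLoss's weight map is neither a gradient nor monotone: its trend weight falls as the trend error grows.

## 6 Related work

Nonconservative learning fields arise in federated optimization (Charles & Rush, 2022) and in stop-gradient training. Shen et al. (2026) characterize stationary points for a regression template and prove function-space convergence for flow-map objectives. On-policy temporal-difference learning converges with linear features but can diverge with a specially built nonlinear approximator (Tsitsiklis & Van Roy, 1997). For reversible chains it is a gradient method (Ollivier, 2018). Brandfonbrener & Bruna (2020) extend both the positive regimes and the divergent example. These works give sufficient conditions or counterexamples for particular families. Theorem 1 gives a necessary and sufficient condition over all $C^1$ residual rules, using only linear models.

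The closest general result we know is that of Boudou et al. (2026). They prove that only positively affine aggregation preserves monotonicity for all convex input gradients, and they exhibit updates that move away from equilibrium. Loss of monotonicity alone does not produce limit cycles, as nonconvex gradients show. We fix the entire rule, vary only the data, and determine when cycles occur. Arbitrary dynamics are known in other settings, including competing species (Smale, 1976) and learning in matrix games (Andrade et al., 2021).

A mean field is a shallow network with tied weights and positive coefficients. Chaudhari et al. (2025) use tied networks with conservative activations to approximate gradients. Cai & Tai (2026) characterize the nonlinear fields whose flows, composed under full affine control, approximate all orientation-preserving diffeomorphisms. Theorem 2 concerns a single autonomous field, and its obstructions involve curl and sign.

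We use several classical ideas. Separation by a linear functional follows Cybenko (1989), and smoothing followed by differentiation follows Leshno et al. (1993). Fast auxiliary variables come from singular perturbation theory (Tikhonov, 1952), and reduction to quadratic systems appears in Kerner (1981). The passage to SGD is the ODE method (Benaïm, 1999). Toner & Darlow (2024) identify DLinear's function class with affine regression.

## 7 Scope and conclusion

On linear models, a $C^1$ residual rule either belongs to one of four classes with no limit cycles, or it can emulate any smooth dynamics on a trapping region. A fixed-batch potential, a positive correction coefficient, and a descent direction for output MSE are each compatible with the second outcome.

These are worst-case results. The datasets are constructed, their sizes and constants are not estimated, and the DBLoss examples span very different scales. They are lists of windows and need not be the overlapping windows of one series. We analyze SGD and make no claim about Adam. The general classification treats each jointly processed residual vector as one datum; independent resampling within batches is handled only for DBLoss. How often cycling occurs on natural data remains open.

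## A The cone of attainable fields

Give $C^\infty(\mathbb R^n,\mathbb R^n)$ the topology of locally uniform convergence of all derivatives. Let $\mathcal K_n$ be the closed convex cone generated by the fields

$$\theta\mapsto A^\top h(A\theta+z),$$

where $h$ is a smoothing of $g$, $A\in\mathbb R^{m\times n}$, and $z\in\mathbb R^m$. A translate of a smoothing is a smoothing, so $z$ can be absorbed into $h$.

**Lemma 6 (Finite data).** *On any compact set, a smoothing is a uniform limit of finite averages $\sum_lp_l\,g(\cdot-y_l)$ with rational probabilities $p_l$. Hence every field in $\mathcal K_n$ is, on any compact set, a uniform limit of positive multiples of mean fields. If $g$ is $C^1$, the limits hold in $C^1$.*

*Proof.* Partition the support of $\rho$ into cells of diameter less than $\delta$. Let $p_l$ be the mass of cell $l$, and pick $y_l$ in it. Let $o_\delta(u)$ be the oscillation of $g$ on the open ball of radius $\delta$ about $u$. For $z$ in a compact set,

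$$\Big|(g*\rho)(z)-\sum_lp_l\,g(z-y_l)\Big|\le\|\rho\|_\infty\int_{\mathcal B}o_\delta(u)\,du,$$

where the ball $\mathcal B$ does not depend on $z$ or $\delta$. For $\delta\le1$ the integrand is uniformly bounded, and it tends to zero at continuity points of $g$. Dominated convergence applies. For $C^1$ rules, the same estimate applies to $J_g$.

Finally, perturb the finitely many weights to rational values and represent them by repeating examples. □

**Lemma 7 (Affine fields and one quadratic term).** *Suppose $g$ is not exceptional. Then $\mathcal K_n$ contains every affine field. There is also a nonzero homogeneous quadratic map $q:\mathbb R^m\to\mathbb R^m$ such that $\pm A^\top q(A\theta)\in\mathcal K_n$ for all $n$ and $A$.*

*Proof.* For $\delta>0$, the generators with matrices $\pm\delta A$ show that $\mathcal K_n$ contains

$$A^\top h(z+\delta A\theta)\qquad\text{and}\qquad -A^\top h(z-\delta A\theta).$$

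As $\delta\to0$, the first field tends to the constant $A^\top h(z)$. Some $h(z)$ is nonzero, so this gives every constant field. The sum of the two fields, divided by $2\delta$, tends to $A^\top J_h(z)A\theta$.

For $A=va^\top$, this linear field has matrix $\langle v,J_h(z)v\rangle aa^\top$. Since $g$ is neither monotone nor antimonotone, the coefficient takes both signs. We therefore obtain every symmetric matrix.

Since $g$ is not conservative, some $J=J_h(z)$ and vectors $v,w$ satisfy $\langle v,Jw\rangle\ne\langle w,Jv\rangle$. For $A=va^\top+wb^\top$, the skew part of $A^\top JA$ is a fixed nonzero multiple of $ab^\top-ba^\top$. We can cancel the symmetric part, and exchanging $a$ and $b$ reverses the sign. This gives every skew matrix, and hence every affine field.

Since $g$ is not affine, $q(r)=\frac12D^2h(z)[r,r]$ is nonzero for some $h$ and $z$. Subtract from $A^\top h(z+\delta A\theta)$ its affine Taylor polynomial, divide by $\delta^2$, and let $\delta\to0$. The limit is $A^\top q(A\theta)$. Replacing $A$ by $-A$ gives its negative. □

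## B Tracking: from smooth drifts to stochastic updates

Let $(V,D)$ be a trapping pair. A smooth field $\Phi$ *$\eta$-tracks* $(V,D)$ through a linear map $\pi$ on $D'$ if $(\Phi,D')$ is a trapping pair, $\pi D'=D$, and

$$|\pi\Phi^t(\xi)-V^t(\pi\xi)|<\eta\qquad(\xi\in D',\ 0\le t\le1).$$

Tracking composes. If another field $\eta'$-tracks $(\Phi,D')$ through $\pi'$, then it $(\eta+\|\pi\|\eta')$-tracks $(V,D)$ through $\pi\pi'$. By Grönwall's inequality, any smooth field close enough to $V$ on a large ball $\eta$-tracks $(V,D)$ through the identity.

In the next two proofs, $\mathcal T$ is the closed unit neighborhood of $\bigcup_{t\in[0,1]}V^t(D)$. Constants do not depend on $K$ or on the initial point in $D'$.

**Lemma 8 (Fast linear constraints).** *Let $\iota,\pi,P$ be linear maps with $\pi\iota=I$, $P\iota=0$, and $\pi P=0$. Suppose $e^{-tP}\to0$ on $\ker\pi$ as $t\to\infty$. Let $Y$ be smooth, and suppose that $V(u)=\pi Y(\iota u)$ and $D$ form a trapping pair. For any $M,\eta>0$ and all large $K$, the field $Y-KP$ $\eta$-tracks $(V,D)$ through $\pi$ on*

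$$D'=\iota D+\{\zeta\in\ker\pi:|\zeta|\le M\}.$$

*Proof.* Write $\xi=\iota u+\zeta$ with $\zeta\in\ker\pi$. Then

$$\dot u=\pi Y(\xi),\qquad\dot\zeta=-KP\zeta+(I-\iota\pi)Y(\xi).$$

On $\ker\pi$ we have $\|e^{-tP}\|\le C_0e^{-at}$ with $a>0$ and $C_0\ge1$. As long as $u\in\mathcal T$ and $|\zeta|\le C_0M+1$, variation of constants gives

$$|\zeta(t)|\le C_0Me^{-aKt}+C/K .$$

Hence $\int|\dot u-V(u)|\,dt=O(1/K)$ over this part of $[0,1]$, and Grönwall's inequality gives $|u(t)-V^t(u(0))|=O(1/K)$. For large $K$, neither restriction is reached by time one. At that time $u\in\operatorname{int}D$ and $|\zeta|<M$. □

**Lemma 9 (Quadratic fields suffice).** *For every $\eta>0$, every trapping pair is $\eta$-tracked by a polynomial field of degree at most two.*

*Proof.* By polynomial approximation and composition, we may assume $V(u)=\sum_{|p|\le d}v_pu^p$, with multi-indices $p$. Set $z_p=u^p$ for $|p|\le1$. For $2\le|p|\le d$, introduce a new variable $z_p$ and choose $i=i(p)$ with $p_i\ge1$. Consider the quadratic system

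$$\dot u=\sum_pv_pz_p,\qquad\dot z_p=-K(z_p-u_iz_{p-e_i}).$$

Let $D'$ consist of the states with $u\in D$ and all new variables in $[-M,M]$, where $M>\max_{p,\,u\in D}|u^p|$.

While $u\in\mathcal T$, induction on $|p|$ bounds every $z_p$ independently of $K$. Thus $\dot u$ is bounded. The errors $\Delta_p=z_p-u^p$ then satisfy

$$\dot\Delta_p=-K(\Delta_p-u_i\Delta_{p-e_i})+O(1).$$

A second induction gives $|\Delta_p(t)|\le C(e^{-Kt/2}+1/K)$. Hence $\int|\dot u-V(u)|\,dt=O(1/K)$. As in Lemma 8, for large $K$ the coordinate $u$ follows $V$ to accuracy $\eta$, and the state is interior to $D'$ at time one. □

**Lemma 10 (Stochastic updates).** *Suppose $\Phi$ $\eta$-tracks $(V,D)$ through $\pi$ on $D'$. There are a ball $\mathcal N$ and $\delta>0$ with the following property. Let $X_k$ be i.i.d. draws from a finite set of locally bounded fields, with $|\mathbb EX_k-\Phi|\le\delta$ on $\mathcal N$. Let*

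$$\xi_{k+1}=\xi_k+\gamma_kX_k(\xi_k),\qquad\xi_0\in D'.$$

*Then the interpolation of $\pi\xi_k$ at times $\sum_{j<k}\gamma_j$ satisfies (1) with probability at least $1-C\sum_k\gamma_k^2$. The constant $C$ does not depend on $\xi_0$ or on the step sizes.*

*Proof.* Let $\mathcal N$ be a closed ball containing the unit neighborhood of $\bigcup_{t\in[0,1]}\Phi^t(D')$, and let $\ell\ge1$ be a Lipschitz constant of $\Phi$ there. By compactness, the largest tracking error $\eta_0$ is less than $\eta$. Choose $\delta$ so that $4\delta e^\ell$ is smaller than each of $1$, $(\eta-\eta_0)/\|\pi\|$, and the distance from $\Phi^1(D')$ to the complement of $D'$.

Consider the martingale

$$\sum_{j<k}\gamma_j\,(X_j-\mathbb EX_j)(\xi_j)\,\mathbf 1\{\xi_j\in\mathcal N\}.$$

By Doob's inequality, its norm never exceeds $\delta$, except with probability $C\sum_k\gamma_k^2$. Enlarge $C$ so that the claim is vacuous unless every step from $\mathcal N$ has length at most $\delta/\ell$.

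Let $\xi(t)$ be the interpolated path. On the good event, until this path leaves $\mathcal N$,

$$\Big|\xi(l+t)-\xi(l)-\int_l^{l+t}\Phi(\xi(s))\,ds\Big|\le4\delta\qquad(0\le t\le1).$$

Here the noise contributes $2\delta$, the mean-field error $\delta$, and the interpolation $\delta$. If $\xi(l)\in D'$, Grönwall's inequality gives $|\xi(l+t)-\Phi^t(\xi(l))|\le4\delta e^\ell$. The path therefore stays in $\mathcal N$, satisfies (1) on this window, and has $\xi(l+1)\in D'$. Induction on $l$ completes the proof. □

## C Proof of Theorem 1

**Exceptional rules have no limit cycles.** Each of the four properties passes from $g$ to $F$. A gradient flow has no nonconstant periodic orbit.

In the other three cases, suppose there is an orbit of period $\tau$. We claim that the fixed set of the time-$\tau$ map is convex. If $F$ is affine, that map is affine. If $F$ is monotone, distances between solutions do not increase, so comparison with the periodic orbit shows that the map is defined everywhere. The image of a point on the segment between two fixed points is no farther from either endpoint, so the point is fixed. If $F$ is antimonotone, reverse time.

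A simple closed curve is not convex. Hence some chord of the orbit contains points off the orbit that accumulate on it. Those close enough to the orbit are not equilibria, and they lie on other periodic orbits arbitrarily close to the original one. The orbit is not isolated.

**Other rules have a four-parameter cycle.** Take $q$ from Lemma 7. Write $\theta=(x_1,\dots,x_4)$ and $p=x_1^2+x_2^2$.

*Case 1: $\langle v,q(v)\rangle\ne0$ for some $v$.* Taking $A=va^\top$ puts $\pm\nabla(a\cdot\theta)^3$ in $\mathcal K_4$. Cubes of linear forms span all cubic forms, so $\pm\nabla(x_3p/2)\in\mathcal K_4$. Thus $-\Phi\in\mathcal K_4$ for the system $\dot\theta=\Phi(\theta)$ given by

$$\begin{aligned}\dot x_1&=\tfrac14x_1-x_2-x_1x_3,&\dot x_3&=-3x_3-2x_4-\tfrac12p,\\ \dot x_2&=x_1+\tfrac14x_2-x_2x_3,&\dot x_4&=2x_3+x_4.\end{aligned}$$

The angle of $(x_1,x_2)$ has unit speed, and $\dot p=2p(\frac14-x_3)$. The system for $(p,x_3,x_4)$ has the equilibrium $(\frac12,\frac14,-\frac12)$, with characteristic polynomial $\mu^3+2\mu^2+\frac12\mu+\frac12$. Its coefficients are positive and $2\cdot\frac12>\frac12$. By the Routh–Hurwitz criterion, all roots have negative real part.

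*Case 2: $\langle v,q(v)\rangle=0$ for all $v$.* Choose $v,w$ with $\langle w,q(v)\rangle=1$, and let $A(x,z)=xv+zw$. The planar quadratic field $A^\top q(A(x,z))$ is orthogonal to $(x,z)$, so it equals $(x+cz)(-z,x)$ for some $c$. Replacing $w$ by $w-cv$ turns it into $(-xz,x^2)$.

Using this field in the planes $(x_1,x_3)$ and $(x_2,x_3)$ shows that $-\Phi\in\mathcal K_4$ for

$$\begin{aligned}\dot x_1&=x_1-x_2-x_1x_3,&\dot x_3&=-x_3+p,\\ \dot x_2&=x_1+x_2-x_2x_3,&\dot x_4&=-x_4.\end{aligned}$$

The first three equations form a standard mean-field oscillator (Noack et al., 2003). Again the angle has unit speed. The equilibrium $(p,x_3,x_4)=(1,1,0)$ has characteristic polynomial $(\mu^2+\mu+2)(\mu+1)$.

In both cases $\Phi$ has a hyperbolic attracting periodic orbit. Such an orbit persists under $C^1$-small perturbations, by the implicit function theorem for its return map. Lemma 6 supplies a finite dataset whose drift, after a positive rescaling, is such a perturbation.

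**Other rules emulate every trapping pair.** By Lemma 9 and composition, it is enough to track a field $V$ of degree at most two on $\mathbb R^n$. On $\mathbb R^{2n}$, set

$$\iota u=(u,0),\qquad\pi(\xi_1,\xi_2)=\xi_1+\xi_2,\qquad P=I-\iota\pi .$$

These maps satisfy the hypotheses of Lemma 8, since $P$ is the identity on $\ker\pi$.

Choose $v,w$ with $\langle w,q(v)\rangle=1$. For $a,b\in\mathbb R^n$, let $A=[\,va^\top,\ wb^\top-va^\top]$. Then $A\iota=va^\top$ and $\pi A^\top=bw^\top$, so

$$\pi A^\top q(A\iota u)=(a\cdot u)^2\,b .$$

These fields span all homogeneous quadratic fields. An affine field $V_1$ is obtained in the same way from the affine field $\iota V_1(\pi\xi)$. By Lemma 7, there is therefore a field $Y$ with $\pm Y\in\mathcal K_{2n}$ and $\pi Y(\iota u)=V(u)$.

For large $K$, Lemma 8 shows that $\Phi=Y-KP$ tracks $V$ to any required accuracy. Since $P$ is linear, $-\Phi\in\mathcal K_{2n}$. Take $\mathcal N$ and $\delta$ from Lemma 10, applied to the composed tracking. Lemma 6 gives a mean field $F$ and $c>0$ with $|F/c+\Phi|\le\delta$ on $\mathcal N$. Apply Lemma 10 with step sizes $c\gamma_k$. □

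## D Proof of Theorem 2

We first record a polarization fact for smooth fields $f$:

$$\langle v,\partial_v^jf\rangle\equiv0\ \text{ for all }v\quad\Longrightarrow\quad f\text{ is a polynomial of degree at most }j.\tag{3}$$

The case $j=0$ is immediate. Otherwise, differentiating in $v$ along $w$ gives

$$\langle w,\partial_v^jf\rangle+j\langle v,\partial_v^{j-1}\partial_wf\rangle=0.$$

Apply $\partial_v$. The second term becomes $j\,\partial_w\langle v,\partial_v^jf\rangle=0$, so $\partial_v^{j+1}f=0$ for every $v$.

**A proper cone forces an obstruction.** We show that $\mathcal K_n=C^\infty(\mathbb R^n,\mathbb R^n)$ unless (a) or (b) holds. Lemma 6 then gives the approximation claim.

Suppose $\mathcal K_n$ is proper. By the Hahn–Banach theorem, some nonzero continuous linear functional $\Lambda$ is nonnegative on it. Polynomial fields are dense, so there is a least $k\ge0$ for which $\Lambda$ does not vanish on the homogeneous fields of degree $k$. Apply $\Lambda$ to $A^\top h(z+\delta A\theta)$, divide by $\delta^k$, and let $\delta\downarrow0$. The lower Taylor terms are annihilated, which leaves

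$$\Lambda\big(A^\top D^kh(z)[A\theta,\dots,A\theta]\big)\ge0\qquad\text{for all }A,h,z.\tag{4}$$

Put $P(a,b)=\Lambda\big((a\cdot\theta)^kb\big)$. The fields $(a\cdot\theta)^kb$ span the homogeneous fields of degree $k$, so $P$ is not identically zero.

*Case 1: $P(a,a)\ne0$ for some $a$.* With $A=va^\top$, inequality (4) reads

$$P(a,a)\,\langle v,\partial_v^kh(z)\rangle\ge0 .$$

If $k$ is odd, letting $h\to g$ in distributions gives (b). If $k$ is even, replacing $v$ by $-v$ shows that $\langle v,\partial_v^kh\rangle\equiv0$. Then (b) holds at order $k+1$.

*Case 2: $P(a,a)=0$ for all $a$.* Then $k\ge1$. Fix $a,b$ with $P(a,b)\ne0$. Differentiating $P(a+tb,a+tb)=0$ at $t=0$ gives

$$k\,\Lambda\big((a\cdot\theta)^{k-1}(b\cdot\theta)\,a\big)=-P(a,b).$$

Now take $A=va^\top+t\,wb^\top$ in (4). The left side is a nonnegative polynomial in $t\in\mathbb R$ that vanishes at zero. Its derivative there must vanish, so

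$$P(a,b)\;\partial_v^{k-1}\big(\langle w,\partial_vh\rangle-\langle v,\partial_wh\rangle\big)=0 .$$

The expression in parentheses is $\langle v,(J_h^\top-J_h)w\rangle$. By (3), the field $(J_h^\top-J_h)w$ is a polynomial of degree at most $k-1$ for every $w$. The integer $k$ does not depend on $h$. Letting $h\to g$ gives (a).

**Either obstruction prevents density.** Having polynomial curl of degree at most a fixed $d$ is preserved by smoothing, by the map $h\mapsto A^\top h(A\,\cdot-y)$, by positive combinations, and by locally uniform limits. The same is true of (b) with fixed $k$ and $\sigma$. A continuous $g$ is a locally uniform limit of its smoothings. Hence every limit of positive multiples of mean fields inherits the obstruction. For $n\ge2$, the field $e^{\theta_1}e_2$ violates (a), and $-\sigma\theta_1^ke_1$ violates (b) with the given $k$ and $\sigma$.

**Subquadratic growth leaves only first-order obstructions.** Assume $|g(r)|=o(|r|^2)$.

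Suppose an entry of the curl is a polynomial of degree $d\ge1$. Choose a test function $\chi$ whose integral against its leading part is nonzero. The pairing of this entry with $R^{-m}\chi(\cdot/R)$ has order $R^d$ as $R\to\infty$. Integration by parts bounds the same pairing by $o(R)$, a contradiction. Thus (a) means that the curl is constant.

Suppose (b) holds with $k\ge3$, and let $\phi(t)=\sigma\langle v,h(z+tv)\rangle$. Then $\phi^{(k-2)}$ is convex. If it is not constant, it grows at least linearly in one direction, and $|\phi(t)|\ge c|t|^{k-1}$ far along that direction. This contradicts $\phi=o(t^2)$. So $\phi$ is a polynomial, and the growth bound makes it affine. By (3), $h$ has degree at most two, and the growth bound makes $h$ affine as well. The curl of $g$ is then constant.

Finally, (b) with $k=1$ says that $g$ is monotone or antimonotone. □

## E DBLoss: construction and proofs

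### E.1 Trend coordinates

The matrix $E$ is triangular and invertible. Write $\bar x=(x,1)$ and

$$E(f-f_*)(x)=\xi\bar x,\qquad\xi=[U,\ b]\in\mathbb R^{H\times(L+1)}.$$

The map from DLinear's parameters to $\xi$ is affine and onto, as one sees by taking $W_s=W_t$. If $\mathcal J$ is its linear part, SGD induces SGD on $\xi$ with the constant preconditioner $\Gamma=\mathcal J\mathcal J^\top\succ0$. Adjoints refer to the Frobenius inner product.

We specify an example by $(x,\nu)$, with target $y=f_*(x)+E^{-1}\nu$. Its trend residual is $t=\xi\bar x-\nu$. Its seasonal residual has first entry zero and $i$th entry $\frac{1-\alpha}{\alpha}(t_i-t_{i-1})$. The seasonal sum of squares is therefore

$$s(t)=\kappa\sum_{i=2}^H(t_i-t_{i-1})^2,\qquad\kappa=\Big(\frac{1-\alpha}{\alpha}\Big)^2 .$$

This form is unchanged by adding a multiple of $\mathbf 1$, and $s(t)\le C\|t\|_1^2$.

Let $t^1,\dots,t^B$ be the trend residuals in a batch, and let $x$ be the first input. By exchangeability, the mean field $F$ in the coordinates $\xi$ satisfies

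$$HF(\xi)=\mathbb E\big[(\beta\nabla s(t^1)+w\operatorname{sign}t^1)\,\bar x^\top\big],\qquad w=\max\Big\{w_0,\ \frac{(1-\beta)\sum_js(t^j)}{\sum_j\|t^j\|_1+BH\epsilon}\Big\}.\tag{5}$$

### E.2 A quadratic form that ties the weights

Let $e_i$ and $d_a$ denote the standard bases of $\mathbb R^H$ and $\mathbb R^L$. For $u\in\mathbb R^n$, define

$$\iota u=\big[\,e_1u^\top,\ (\mathbf 1-e_1)u^\top,\ 0\,\big]\in\mathbb R^{H\times(L+1)} .$$

Let $\mathcal I$ consist of the following pairs $(i,x)$:

- $(i,0)$ for every $i$;
- $(1,d_a)$ for $a\notin\{1,\dots,n\}$;
- $(i,d_a)$ for $i\ge2$ and $a\notin\{n+1,\dots,2n\}$.

Set $x_a^\circ=d_a+d_{n+a}$ for $a\le n$, and $\omega_i=(1-\beta)s(e_i)/(BH-1)>0$. Define

$$Q(\xi)=\frac\beta n\sum_{a=1}^ns(\xi\bar x_a^\circ)+\frac12\sum_{(i,x)\in\mathcal I}\omega_i\,(\xi\bar x)_i^2 .$$

The second sum vanishes exactly when $b=0$, the first row of $U$ is supported on the first $n$ columns, and all other rows are supported on the next $n$. The first sum then vanishes exactly when $U_{1a}=U_{i,n+a}$ for all $a\le n$ and $i\ge2$. Thus $Q$ is positive semidefinite, and its kernel is the range of $\iota$.

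Put

$$\Sigma=\iota^\top\Gamma^{-1}\iota,\qquad\pi=\Sigma^{-1}\iota^\top\Gamma^{-1},\qquad P=\Gamma\,\nabla^2Q .$$

Then $\pi\iota=I$, $P\iota=0$, and $\pi P=0$. For the inner product defined by $\Gamma^{-1}$, the map $P$ is self-adjoint and positive semidefinite, and $\ker\pi$ is the orthogonal complement of its kernel. Hence $e^{-tP}\to0$ on $\ker\pi$. This $\pi$ is the readout in Theorem 3.

### E.3 A planar rule supplies the prescribed field

Define the odd rule

$$g_\infty(t)=\beta\nabla s(t)+\frac{(1-\beta)\,s(t)}{\|t\|_1+(B-1)H}\operatorname{sign}t,\qquad g_\infty(0)=0 .$$

Let $\Pi=[e_1,\ \mathbf 1-e_1]\in\mathbb R^{H\times2}$ and $\tilde g(z)=\Pi^\top g_\infty(\Pi z)$. Then

$$\tilde g=\beta\nabla\tilde s+(1-\beta)\frac{\tilde s}{\tau}\nabla\tau,\qquad\tilde s=\kappa(z_1-z_2)^2,\quad\tau=|z_1|+(H-1)|z_2|+(B-1)H .$$

This rule has linear growth. It is smooth on the open positive quadrant, where three facts hold.

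- The component $\langle(1,1),\tilde g\rangle=(1-\beta)H\tilde s/\tau$ strictly decreases along $(1,1)$ when $z_1\ne z_2$. So $\tilde g$ is not monotone.
- Where $z_1=z_2$, the Jacobian is $\beta\nabla^2\tilde s$. So $\tilde g$ is not antimonotone.
- The curl is $\partial_1\tilde g_2-\partial_2\tilde g_1=2\kappa(1-\beta)H(z_1-z_2)/\tau$, which is not constant.

By Appendix D, the cone $\mathcal K_n$ of $\tilde g$ contains every smooth field. On any centered ball, $-\Sigma V$ is therefore approximated arbitrarily well by a finite sum

$$\sum_lm_lA_l^\top(\tilde g*\rho_l)(A_lu),\qquad A_l\in\mathbb R^{2\times n},$$

with positive rational $m_l$.

We lift this sum to the full model. Set $h_l^0(t)=\int g_\infty(t-\Pi z)\rho_l(z)\,dz$. For fixed $t$, almost every $z$ makes all coordinates of $t-\Pi z$ nonzero. Dominated convergence shows that $h_l^0$ is continuous. Moreover, $\Pi^\top h_l^0(\Pi z)=(\tilde g*\rho_l)(z)$. Mollifying $h_l^0$ in $\mathbb R^H$ gives a smoothing $h_l$ of $g_\infty$ that is arbitrarily close to $h_l^0$ on compact sets.

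Let $x_l\in\mathbb R^L$ list the two rows of $A_l$, followed by zeros. Define the smooth field

$$F_0(\xi)=\sum_lm_l\,h_l(Ux_l)\,(x_l,0)^\top .$$

Then $\iota^\top F_0(\iota u)=\sum_lm_lA_l^\top\Pi^\top h_l(\Pi A_lu)$. Hence the field

$$-\pi\Gamma F_0(\iota u)=-\Sigma^{-1}\iota^\top F_0(\iota u)$$

can be made arbitrarily close to $V$ on the ball. Apply Lemma 8 with $Y=-\Gamma F_0$, taking $M$ so large that $D'$ contains the given initializations. By composition, for a large integer $K$ the drift

$$\Phi=-\Gamma(K\nabla Q+F_0)\tag{6}$$

$\eta$-tracks $(V,D)$ through $\pi$ on $D'$. Fix this $K$, and take $\mathcal N$ and $\delta$ from Lemma 10.

### E.4 Realizing the drift with independent minibatches

Choose an integer $M'\ge1$ that bounds $|(\xi\bar x)_i|$ for $\xi\in\mathcal N$ and $(i,x)\in\mathcal I$. Let $\mathcal G$ be the set of midpoints of $N'$ equal cells of $[-M',M']$. By Lemma 6, choose finitely supported random vectors $\nu_l$, with rational probabilities, such that

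$$|\mathbb E\,g_\infty(z-\nu_l)-h_l(z)|\le\delta'\tag{7}$$

on a centered ball containing the unit neighborhood of $\{Ux_l:\xi\in\mathcal N\}$. The values of $N'$ and $\delta'$ are fixed below.

For a large integer $R$, use the following weighted examples. The sign $\sigma=\pm1$ and the point $\zeta\in\mathcal G$ are independent and uniform.

| Kind | Input | Noise $\nu$ | Mass |
|---|---|---|---|
| Level, for each $a\le n$ | $x_a^\circ$ | $\sigma R\mathbf 1$ | $1/n$ |
| Kink, for each $(i,x)\in\mathcal I$ | $x$ | $\sigma R(\mathbf 1-e_i)+\zeta e_i$ | $M'/R$ |
| Steering, for each $l$ | $Rx_l$ | $R\nu_l$ | $m_l/(KR^2)$ |

Let $Z$ be the total mass. All masses are rational, so the normalized distribution is uniform on a finite list.

We compute $ZHF$ from (5) by conditioning on the kind of the first example. All estimates are uniform on $\mathcal N$ as $R\to\infty$, with the other choices fixed. Every residual is $O(R)$, and $\sum_js(t^j)\le C\big(\sum_j\|t^j\|_1\big)^2$. Hence $w=O(R)$ in every batch. A level example has $s=O(1)$ and $\|t\|_1=RH+O(1)$. With probability $1-O(1/R)$, all companions are level examples.

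**Level examples.** Put $z=\xi\bar x_a^\circ$. For large $R$, the backward signal is $\beta\nabla s(z)-\sigma w\mathbf 1$. Fix the companions and flip $\sigma$. The numerator in (5) does not change, while the denominator has order $R$ and changes by $O(1)$. Taking the maximum with $w_0$ cannot enlarge a difference. So $w$ changes by $O(R^{-2})$ if all companions are level examples, and by $O(1)$ otherwise. Therefore $\mathbb E[\sigma w]=O(1/R)$, and the contribution is

$$\frac\beta n\nabla s(z)\,(\bar x_a^\circ)^\top+O(1/R).$$

**Kink examples.** The mass is $O(1/R)$ and the signal is $O(R)$. We may therefore condition on level companions at a cost of $O(1/R)$. Put $z=\xi\bar x$. The sum of the $s(t^j)$ is $R^2s(e_i)+O(R)$, and the denominator in (5) is $R(BH-1)+O(1)$. Hence $w=R\omega_i+O(1)$. Also,

$$\nabla s(t^1)=-\sigma R\,\nabla s(\mathbf 1-e_i)+O(1),\qquad\operatorname{sign}t^1=-\sigma(\mathbf 1-e_i)+\operatorname{sign}(z_i-\zeta)\,e_i .$$

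Averaging over $\sigma$ leaves the signal $R\omega_i\operatorname{sign}(z_i-\zeta)e_i+O(1)$. The average of $\operatorname{sign}(z_i-\zeta)$ over $\mathcal G$ is within $2/N'$ of $z_i/M'$. The contribution is

$$\omega_iz_i\,e_i\bar x^\top+O(1/N')+O(1/R).$$

**Steering examples.** The mass is $O(R^{-2})$, while the signal and the input are each $O(R)$. We may again condition on level companions at a cost of $O(1/R)$. Write $t^1=R\hat t$, where $\hat t=Ux_l+b/R-\nu_l$. Then

$$\frac wR=\frac{(1-\beta)\,s(\hat t)}{\|\hat t\|_1+(B-1)H}+O(1/R).$$

For $B\ge2$, this holds because the denominator is bounded below. For $B=1$, with the ratio read as zero at $\hat t=0$, it follows from $s(\hat t)\le C\|\hat t\|_1^2$. In both cases the floor changes $w$ by at most $w_0$. The signal is thus $Rg_\infty(\hat t)+O(1)$. By (7) and the smoothness of $h_l$, the contribution is

$$\frac{m_l}K\,h_l(Ux_l)\,(x_l,0)^\top+O(\delta')+O(1/R).$$

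**Proof of Theorem 3.** Summing the contributions gives, uniformly on $\mathcal N$,

$$KZH\,F=K\nabla Q+F_0+O(1/N'+\delta')+O(1/R).$$

The first implied constant does not depend on $N'$, $\delta'$, or $R$. Choose $N'$ large and $\delta'$ small, and then choose $R$ large. The drift $-KZH\,\Gamma F$ is then within $\delta$ of (6) on $\mathcal N$. There are finitely many possible batches, so Lemma 10 applies with step sizes $\gamma_k/(KZH)$. Take $\Theta$ to be the preimage of $D'$ in DLinear's parameter space.

Suppose $V$ is odd. In Appendix E.3, symmetrize the density defining each $h_l$. Since $g_\infty$ is odd, this replaces $F_0$ by its odd part, and the approximation error on a centered ball does not increase. Symmetrizing the law of $\nu_l$ preserves (7) for the same reason. The level and kink noises are already symmetric. Hence $y-f_*(x)$ is symmetric given $x$, and $f_*$ is the conditional mean. The inputs include $0$ and every $d_a$, so the least-squares affine forecaster is unique. □

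**Proof of Corollary 4.** Use the odd field $V(u)=(1-|u|^2)u+(-u_2,u_1)$. Let $D=\{a\le|u|\le1/a\}$, with $0<a<1$ so small that $D$ contains the initial readouts. This annulus is forward invariant, $(V,D)$ is a trapping pair, and $V$ rotates at unit speed.

Take $\eta=a/10$. By (1), $|u(t)|\ge0.9a$ at all times, and the angle of $u$ gains at least $1-\arcsin(0.1)>0.8$ on every unit window. So the readout winds forever and does not converge. Excess MSE is a positive definite quadratic form in $\xi$, and $|\xi|\ge0.9a/\|\pi\|$ at every iterate. □

## F Proof of Proposition 5

On the two open regions $|r_1|>|r_2|$ and $|r_1|<|r_2|$, the Jacobian of $a$ is, respectively,

$$\begin{pmatrix}2&-2\\0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\-2&2\end{pmatrix}.$$

Both symmetric parts have eigenvalues $1\pm\sqrt2$. The two curls are $2$ and $-2$.

**Above the threshold.** The symmetric part of $J_{g_\lambda}$ has eigenvalues $1+\lambda(1\pm\sqrt2)$. They have opposite signs when $\lambda>1/(\sqrt2-1)=\lambda_{\rm crit}$. The rule has linear growth and nonconstant curl, so Theorem 2 and part 3 of Theorem 1 apply.

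**Below the threshold.** Put $\mu=1-\lambda(\sqrt2-1)>0$. Consider $t\mapsto\langle v,g_\lambda(r+tv)\rangle$ along a line. Within the open regions its slope is at least $\mu|v|^2$. The field $a$ vanishes and is continuous on $r_1=r_2$. At a transverse crossing of $r_1+r_2=0$, the function jumps upward by $2\lambda|r_1-r_2|\,|v_1+v_2|$. On a line contained in $r_1+r_2=0$, either tie value gives $\langle v,a(r)\rangle=2v_1(r_1-r_2)$, which is nondecreasing along $v$. Therefore

$$\langle g_\lambda(r)-g_\lambda(r'),r-r'\rangle\ge\mu|r-r'|^2\qquad\text{for all }r,r'.$$

By the rank assumption, $F-\mu'I$ is a monotone operator for some $\mu'>0$. Extend it to a maximal monotone operator $\mathcal A$. Minty's theorem (Minty, 1962) states that $\mathcal A+\mu'I$ is onto. Choose $\theta_*$ with $0\in\mathcal A\theta_*+\mu'\theta_*$. Then

$$\langle F(\theta),\theta-\theta_*\rangle\ge\mu'|\theta-\theta_*|^2\qquad\text{for all }\theta.$$

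Since $g_\lambda$ has linear growth, $\Delta_k=|\theta_k-\theta_*|^2$ satisfies

$$\mathbb E[\Delta_{k+1}\mid\theta_0,\dots,\theta_k]\le(1+C\gamma_k^2)\Delta_k-2\mu'\gamma_k\Delta_k+C\gamma_k^2 .$$

For such a recursion with $\sum_k\gamma_k^2<\infty$, the theorem of Robbins & Siegmund (1971) states that, almost surely, $\Delta_k$ converges and $\sum_k\gamma_k\Delta_k<\infty$. Since $\sum_k\gamma_k=\infty$, the limit is zero. □
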